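# One Energy Suffices: Sampling Arbitrary Data without Annealing or Noise Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models come with a distribution-free guarantee: accurate scores at all noise levels yield accurate samples in polynomially many steps. The older way to generate data, learning one energy and running one fixed Markov chain, has lacked such a guarantee. Polynomial bounds for models without noise conditioning assume isoperimetry, low intrinsic dimension, or a mixture structure together with a start from the data. We remove these assumptions. Take any distribution in a ball of radius $R$ in $\mathbb R^d$, smoothed at resolution $\sigma$, and corrupt a $\delta$-fraction of the training points by noise of a random, undisclosed size. We prove that constant-step Langevin dynamics with the resulting learned score, started from noise, reaches total variation error $O(\delta)$ in polynomially many steps. A random walk on a learned energy needs only $O(d^2\log^3(R/\sigma)\,\delta^{-1}\log\delta^{-1})$ steps. In both cases the only assumption on the learned function is an inverse-polynomial excess loss. For small $\sigma$, the relaxation time of our random walk is optimal up to one logarithmic factor, among all $\delta$-accurate energies and all isotropic proposals.

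## 1 Introduction

An energy-based model (EBM) describes data by a single function and generates samples by Markov chain Monte Carlo (MCMC). Multimodal data cause two difficulties. The chain can take exponentially long to move between modes, and local training losses are nearly blind to the weights of the modes (Koehler et al., 2023). Song & Ermon (2019) addressed both by giving the network the noise level as an input and lowering that level during sampling. Models of this kind provably sample essentially any distribution once the scores are learned (Chen et al., 2023; Benton et al., 2024).

Experiments suggest that the noise-level input can often be dropped (Li et al., 2019; Kadkhodaie & Simoncelli, 2021; Balcerak et al., 2025), and Sun et al. (2025) ask whether it is necessary at all. The known polynomial guarantees without it cover special cases. They require a log-Sobolev inequality (Lee et al., 2022), a few well-mixing components and chains started from data (Koehler & Vuong, 2024; Koehler et al., 2025), or low intrinsic dimension (Kadkhodaie et al., 2026). This leaves the following question.

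> Can one learned function of $x$ and one time-homogeneous MCMC sampler, started from noise, generate **every** data distribution in polynomially many steps?

**Contributions.** We answer the question affirmatively.

1. We show that every smoothed data distribution is $\delta$-close to an explicit density on which standard MCMC mixes in polynomial time (§3.1).
2. We derive guarantees for Langevin dynamics with a learned score and for a random walk with a learned energy. The second depends only polylogarithmically on the resolution (§3.2, §3.3).
3. We prove a nearly matching lower bound on the relaxation time, valid for every accurate energy and every isotropic proposal (§3.4).

**Notations.** The data point $Y\in\mathbb R^d$ has an arbitrary law with $|Y|\le R$. The vectors $Z,Z',Z_k$ are independent standard Gaussians. We write $\mathcal N_{y,r}$ for the density of $y+rZ$ and $p_r$ for that of $Y+rZ$, and identify densities with measures. We fix $\delta\in(0,1/8]$ and a resolution $\sigma>0$ with
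$$L:=\log(R/\sigma)\ge1 .$$
As is usual for diffusion models, the target is $p_\sigma$, which is within Wasserstein distance $\sigma\sqrt d$ of the data. Unbounded data can first be projected onto a ball holding mass $1-\delta$, which adds $\delta$ to the total variation (TV) error. The letters $c,C$ denote positive absolute constants.

## 2 Background

### 2.1 Reversible samplers

For a Markov kernel $K$ that is reversible with respect to a density $q$, set
$$\mathcal E_K(g)=\langle g,g-Kg\rangle_{L^2(q)},\qquad \operatorname{gap}(K)=\inf_g\frac{\mathcal E_K(g)}{\operatorname{Var}_q g}.$$
The *relaxation time* is $1/\operatorname{gap}(K)$.

**Langevin dynamics.** The diffusion $dX_t=\nabla\log q(X_t)\,dt+\sqrt2\,dB_t$ is $q$-reversible. Its speed is governed by the *Poincaré constant* of $q$, the least $A$ such that $\operatorname{Var}_q g\le A\int|\nabla g|^2q$ for all bounded Lipschitz $g$. With a learned vector field $s$ and a step $h>0$, one runs
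$$X_{k+1}=X_k+h\,s(X_k)+\sqrt{2h}\,Z_k. \tag{1}$$

**Random walks.** Let $\nu$ be a symmetric law on $\mathbb R^d$. An *accept–reject chain* proposes $x'=x+\xi$ with $\xi\sim\nu$, and either moves to $x'$ or stays at $x$. Given a negative energy $f$, the rule of Barker (1965) moves with probability
$$\alpha_f(x,x')=\frac{e^{f(x')}}{e^{f(x)}+e^{f(x')}}. \tag{2}$$
We denote this kernel by $K_f$. Define
$$\mathcal D_q^\nu(g)=\iint\min\{q(x),q(x+\xi)\}\,\big(g(x+\xi)-g(x)\big)^2\,dx\,\nu(d\xi).$$
By detailed balance, every $q$-reversible accept–reject chain satisfies $\mathcal E_K\le\frac12\mathcal D_q^\nu$, with equality for the Metropolis rule. Since $ab/(a+b)\ge\frac12\min\{a,b\}$, Barker's rule satisfies $\mathcal E_{K_{\log q}}\ge\frac14\mathcal D_q^\nu$.

### 2.2 Learning unnormalized models

**Denoising score matching.** Let $X=Y+SZ$ have density $q$, where $S\ge\sigma$ is an independent random noise level. Then $\nabla\log q(X)=-\mathbb E[Z/S\mid X]$. Hence, as in Vincent (2011),
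$$\mathbb E\,|s(X)+Z/S|^2=\varepsilon^2(s)+\text{const},\qquad \varepsilon^2(s):=\int|s-\nabla\log q|^2q. \tag{3}$$
The field $s$ is called *blind* because it does not receive $S$.

**Conditional noise-contrastive estimation.** For independent $X\sim q$ and $\xi\sim\nu$, the loss of Ceylan & Gutmann (2018) and its excess are
$$\ell(f)=\mathbb E\log\big(1+e^{f(X+\xi)-f(X)}\big),\qquad \Delta(f):=\ell(f)-\ell(\log q). \tag{4}$$
Both losses are convex in the learned function, and neither requires MCMC.

## 3 Making one energy mix on every dataset

We first introduce the density to be learned and show that it mixes (§3.1). We then describe the procedure (§3.2), bound its error (§3.3), and prove near-optimality (§3.4). The proofs are collected in Appendix A.

### 3.1 The noise-marginalized density

Put $\sigma_u=\sigma e^u$, so that $\sigma_0=\sigma$ and $\sigma_L=R$. Let $U$ equal $0$ with probability $1-\delta$, equal $L$ with probability $\delta/2$, and be uniform on $[0,L]$ otherwise. Let $W$ be uniform on $[-1,L]$. With all variables independent, define
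$$X=Y+\sigma_UZ\sim\mu,\qquad \xi=\frac{\sigma_W}{\sqrt d}\,Z'\sim\nu. \tag{5}$$
Then $\operatorname{TV}(\mu,p_\sigma)\le\delta$. The losses (3) and (4) are henceforth taken with $q=\mu$, $S=\sigma_U$ and this $\nu$.

**Theorem 1 (Fast mixing for arbitrary data).** *For every law of $Y$ with $|Y|\le R$:*

*(a) the Poincaré constant of $\mu$ is at most $A:=100\,dLR^2/\delta$;*

*(b) $\operatorname{gap}(K_{\log\mu})\ge\gamma:=c\,\delta/(d^2L^3)$.*

For comparison, the Poincaré constant of $p_\sigma$ can be exponential in $R^2/\sigma^2$ even when $Y$ takes two values. The bounds for $\mu$ do not depend on the number, shapes or weights of the modes.

### 3.2 Training and sampling procedure

> **Algorithm 1: Generation with a single learned function**
>
> **Input:** samples of $Y$; parameters $R,\sigma,\delta$; number of steps $N$.
>
> 1. Corrupt the samples as in (5) and discard the noise levels from the network input.
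> 2. Fit a score $s$ by (3), or a negative energy $f$ by (4).
> 3. Draw $X_0\sim\mathcal N_{0,R}$.
> 4. Run $N$ steps of (1) with a constant step size, or $N$ steps of (2) with increments from $\nu$.
>
> **Output:** $X_N$.

Every step uses the same kernel on $\mathbb R^d$. The sampler keeps no auxiliary state and has no schedule or data-dependent stopping rule.

### 3.3 Guarantees for the learned samplers

**Theorem 2 (Langevin dynamics with a blind score).** *For every measurable $s$, the chain (1) started from $\mathcal N_{0,R}$ satisfies, with $T=Nh$,*
$$\operatorname{TV}(\operatorname{Law}X_N,p_\sigma)\le\delta+\frac{e^{-T/A}}{\delta}+\sqrt{\frac{3T}{\delta}\Big(\frac{\varepsilon^2(s)}2+\frac{2hd^2}{\sigma^4}\Big)}.$$
*In particular, take $T=2A\log(1/\delta)$ and $N=\lceil12d^2T^2/(\delta^3\sigma^4)\rceil$. If $\varepsilon^2(s)\le\delta^3/(3T)$, the error is at most $3\delta$.*

The number of steps is polynomial in $d$, $R/\sigma$ and $1/\delta$, and no regularity of $s$ is needed. This answers the question of §1. Proposals of many lengths reduce the dependence on $R/\sigma$ exponentially.

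**Theorem 3 (Random walk with a learned energy).** *For every measurable $f:\mathbb R^d\to\mathbb R$, the chain $K_f$ started from $\mathcal N_{0,R}$ satisfies*
$$\operatorname{TV}(\operatorname{Law}X_N,p_\sigma)\le\delta+\frac{e^{-\gamma N}}{\delta}+\sqrt{\frac{3N\Delta(f)}{\delta}}. \tag{6}$$
*In particular, the error is at most $3\delta$ if*
$$N=\Big\lceil\frac2\gamma\log\frac1\delta\Big\rceil=O\Big(\frac{d^2L^3}{\delta}\log\frac1\delta\Big)\qquad\text{and}\qquad\Delta(f)\le\frac{\delta^3}{3N}.$$
*Moreover, there is a constant $a\in\mathbb R$ such that*
$$\int\min\{1,(f-\log\mu-a)^2\}\,\mu\le24\,\Delta(f)/\gamma. \tag{7}$$

The same constant $a$ serves all modes in (7). Thus the local loss (4) also determines their relative heights.

The excess loss can be controlled from finitely many samples. Let $\mathcal R_n(\mathcal F,q)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\zeta_if(x_i)$ be the Rademacher complexity, with independent $x_i\sim q$ and random signs $\zeta_i$.

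**Corollary 1 (Finite samples).** *Let $\hat f$ minimize the empirical version of (4), built from $n$ independent pairs (5), over a class $\mathcal F$ of bounded functions. Then (6) holds in expectation with $\Delta(f)$ replaced by*
$$\inf_{f\in\mathcal F}\Delta(f)+2\mathcal R_n(\mathcal F,\mu)+2\mathcal R_n(\mathcal F,\mu*\nu).$$

### 3.4 A lower bound over all energies

One might hope that a different energy, or a better distribution of step lengths, would relax much faster. The next result rules this out, even when both are chosen with full knowledge of the data distribution.

**Theorem 4 (Near-optimality).** *Let $d\ge2$ and $L\ge84\log(dL/\delta)$, and let $Y$ be uniform on $\{-y,y\}$ with $|y|=R$. Let $q$ be any density with $\operatorname{TV}(q,p_\sigma)\le\delta$. Then every $q$-reversible accept–reject chain $K$ with a rotation-invariant increment law satisfies*
$$\operatorname{gap}(K)\le C\,\frac{\delta\,\log(dL/\delta)}{d^2L^3}.$$
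*Also, the Poincaré constant of $q$ is at least $R^2/(512\,\delta)$.*

In this regime, Theorems 1 and 4 show that the best worst-case relaxation time of a $\delta$-accurate EBM under an isotropic random walk is $d^2L^3/\delta$, up to the factor $\log(dL/\delta)$. The factor $R^2/\delta$ in Theorem 1(a) is also unavoidable.

## 4 Related works

We first review generative models without noise conditioning, and then the MCMC techniques on which our proofs build.

### 4.1 Generative models without noise conditioning

Training one energy on many noise levels goes back at least to Li et al. (2019), who sample with annealing. Sahraee-Ardakan et al. (2026) study the geometry of the noise-marginalized energy. Christensen et al. (2025) construct time-homogeneous denoising diffusions that stop on hitting a polar data support. Short-run EBMs give up mixing altogether: their general theory gives moment matching provided that training reaches a fixed point (Nijkamp et al., 2019; Agoritsas et al., 2023).

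Two lines of work are closest to our sampling guarantees.

1. Kadkhodaie et al. (2026) prove polynomial bounds for blind denoisers when the intrinsic dimension is low. The noise level can then be inferred from a noisy point, and the sampler follows an implicit schedule. Their bounds can be better than ours in that regime. Ours also hold when the noise level cannot be inferred.
2. Koehler & Vuong (2024) and Koehler et al. (2025) analyse Langevin dynamics with one score on mixtures of well-mixing components. Their chains start from data, and the bounds depend on the number of components. Our chains start from noise and need no decomposition of the data. Like them, we compare the learned chain with a stationary exact chain in path space.

### 4.2 Tempering and mixing bounds

Sampling from a mixture of a hard target and easier distributions is the idea of umbrella sampling (Torrie & Valleau, 1977; Madras & Piccioni, 1999). Such mixtures are commonly analysed by decomposition (Madras & Randall, 2002; Ge et al., 2018). The closest result to Theorem 1(a) is due to Qin & Risteski (2024). For Gaussian mixtures with a shared covariance, they bound the Poincaré constant of a tempered dynamics polynomially and deduce asymptotic efficiency of an annealed score matching loss. Their dynamics carries the noise level as a variable. We integrate it out and place almost all the mass on the target. Our treatment of the largest noise level uses the $\chi^2$ comparison of Chen et al. (2021).

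The connection between (4) and accept–reject chains appears in Olmin et al. (2024). Mokrov et al. (2024, Theorems 2 and 4) express an excess objective as a conditional KL divergence and bound it by Rademacher complexities; Corollary 1 uses the same technique. Scale-free step lengths are studied for blind search by Dietzfelbinger et al. (2010). Our lower bound uses the observation of Caracciolo et al. (1994) that a Metropolis step changes the log-density by $O(1)$ in mean square. We apply it to smoothed densities at many scales.

## 5 Discussion

Neither annealing nor noise conditioning is needed for a distribution-free polynomial sampling guarantee. A small, explicit change to the training distribution is enough for ordinary MCMC on one learned function.

There are several **limitations**. Our step counts and accuracy requirements are polynomially worse than those of noise-conditioned diffusion models, and the exponents in Theorem 2 are not optimized. As in the theory of those models, we do not show that a given network can reach a small loss. The learned chain is controlled only while $N\Delta(f)$ or $T\varepsilon^2(s)$ is small, since an average loss cannot exclude spurious wells far from the data. Theorem 4 concerns relaxation time, and does not exclude faster transient generation from a special start. The work is theoretical and includes no experiments.

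## References

- Agoritsas, Catania, Decelle, Seoane. Explaining the effects of non-convergent MCMC in the training of energy-based models. ICML, 2023.
- Andrieu, Lee, Power, Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.
- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Balcerak et al. Energy matching: unifying flow matching and energy-based models for generative modeling. arXiv:2504.10612, 2025.
- Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*, 1965.
- Benton, De Bortoli, Doucet, Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- Caracciolo, Pelissetto, Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. *Phys. Rev. Lett.*, 1994.
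- Ceylan, Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML, 2018.
- Chen, Chewi, Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
- Chen, Chewi, Li, Li, Salim, Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- Christensen, Strauch, Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. Preprint, 2025.
- Dietzfelbinger, Rowe, Wegener, Woelfel. Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.*, 2010.
- Ge, Lee, Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.
- Kadkhodaie, Pooladian, Chewi, Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. Preprint, 2026.
- Kadkhodaie, Simoncelli. Stochastic solutions for linear inverse problems using the prior implicit in a denoiser. NeurIPS, 2021.
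- Koehler, Heckett, Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR, 2023.
- Koehler, Lee, Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025.
- Koehler, Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. ICLR, 2024.
- Lee, Lu, Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.
- Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- Li, Chen, Sommer. Learning energy-based models in high-dimensional spaces with multi-scale denoising score matching. Preprint, 2019.
- Madras, Piccioni. Importance sampling for families of distributions. *Ann. Appl. Probab.*, 1999.
- Madras, Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
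- Mokrov, Korotin, Kolesov, Gushchin, Burnaev. Energy-guided entropic neural optimal transport. ICLR, 2024.
- Nijkamp, Hill, Zhu, Wu. Learning non-convergent non-persistent short-run MCMC toward energy-based model. NeurIPS, 2019.
- Olmin, Lindqvist, Svensson, Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. AISTATS, 2024.
- Qin, Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. COLT, 2024.
- Sahraee-Ardakan, Delbracio, Milanfar. The geometry of noise: why diffusion models don't need noise conditioning. Preprint, 2026.
- Shalev-Shwartz, Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Song, Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.
- Sun, Jiang, Zhao, He. Is noise conditioning necessary for denoising generative models? ICML, 2025.
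- Torrie, Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.*, 1977.
- Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.*, 2011.

## A Proofs

### A.1 Proof of Theorem 1

We first bound the global variance by variances within single Gaussians.

**Lemma 1.** *For bounded measurable $g$, let $v(y,u)=\operatorname{Var}g(y+\sigma_uZ)$ and $V(u)=\mathbb E\,v(Y,u)$. Then*
$$\sqrt{\operatorname{Var}_\mu g}\le\sqrt{\mathbb EV(U)}+\sqrt{2d}\int_0^L\sqrt{V(u)}\,du+\sqrt{27\,V(L)}.$$

*Proof.* Put $F(y,u)=\mathbb E\,g(y+\sigma_uZ)$ and $\bar F=\mathbb EF(Y,L)$. Decompose
$$g(X)-\bar F=[g(X)-F(Y,U)]+[F(Y,U)-F(Y,L)]+[F(Y,L)-\bar F].$$
The first bracket has $L^2$ norm $\sqrt{\mathbb EV(U)}$.

For the second, differentiating the Gaussian density gives
$$\partial_uF(y,u)=\mathbb E\big[g(y+\sigma_uZ)(|Z|^2-d)\big].$$
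The variable $|Z|^2-d$ is centred with variance $2d$, so $|\partial_uF|\le\sqrt{2d\,v}$. The second bracket is therefore at most $\int_0^L\sqrt{2d\,v(Y,u)}\,du$ in absolute value. Minkowski's integral inequality gives the second term.

For the third, $F(y,L)-F(y',L)$ is the covariance of $g$ and $\mathcal N_{y,R}/\mathcal N_{y',R}$ under $\mathcal N_{y',R}$. This ratio has variance $e^{|y-y'|^2/R^2}-1\le e^4-1\le54$. With $Y'$ an independent copy of $Y$,
$$\operatorname{Var}F(Y,L)=\tfrac12\,\mathbb E\big(F(Y,L)-F(Y',L)\big)^2\le27\,V(L).$$
The triangle inequality in $L^2$ finishes the proof. ∎

By the choice of $U$, every nonnegative function $I$ satisfies
$$\int_0^LI(u)\,du\le\frac{2L}\delta\,\mathbb EI(U),\qquad I(L)\le\frac2\delta\,\mathbb EI(U). \tag{8}$$

**Part (a).** Take $I(u)=\mathbb E|\nabla g(Y+\sigma_uZ)|^2$, so that $\mathbb EI(U)=\int|\nabla g|^2\mu$. The Gaussian Poincaré inequality gives $V(u)\le\sigma_u^2I(u)$. Also $\int_0^L\sigma_u^2\,du\le R^2/2$. Lemma 1, Cauchy–Schwarz and (8) yield
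$$\sqrt{\operatorname{Var}_\mu g}\le R\Big(1+\sqrt{2dL/\delta}+\sqrt{54/\delta}\Big)\sqrt{\mathbb EI(U)}\le10R\sqrt{dL/\delta}\,\sqrt{\mathbb EI(U)}.$$

**Part (b).** We use the Gaussian case of Andrieu et al. (2024, Theorem 1): the Metropolis chain with target $\mathcal N_{y,r}$ and increments $\varsigma rZ/\sqrt d$ has spectral gap at least $c\,\varsigma^2e^{-2\varsigma^2}/d$.

For $u\in[0,L]$, the event $W\in[u-1,u]$ has probability $1/(L+1)$. On it, the increments have this form with $r=\sigma_u$ and $\varsigma\in[1/e,1]$. Therefore
$$V(u)\le CdL\,I(u),\qquad\text{where now}\quad I(u)=\mathbb E\,\mathcal D^\nu_{\mathcal N_{Y,\sigma_u}}(g).$$
Since $\mu=\mathbb E\,\mathcal N_{Y,\sigma_U}$, and a minimum of averages is at least the average of the minima, $\mathbb EI(U)\le\mathcal D_\mu^\nu(g)$. Lemma 1, Cauchy–Schwarz and (8) give
$$\operatorname{Var}_\mu g\le CdL\Big(1+2L\sqrt{d/\delta}+\sqrt{54/\delta}\Big)^2\mathcal D_\mu^\nu(g)\le\frac{C'd^2L^3}\delta\,\mathcal E_{K_{\log\mu}}(g).$$
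Bounded functions are dense in $L^2(\mu)$, so the claim follows. ∎

### A.2 Proof of Theorem 2

The next lemma is used for both samplers.

**Lemma 2.** *Let $K$ be $\mu$-reversible, with norm at most $e^{-\lambda}$ on the mean-zero functions in $L^2(\mu)$. Let $\hat K$ be any Markov kernel with $\int\operatorname{KL}(K(x,\cdot)\,\|\,\hat K(x,\cdot))\,\mu(dx)\le\Delta$. Then $\mu_0=\mathcal N_{0,R}$ satisfies*
$$\operatorname{TV}(\mu_0\hat K^N,p_\sigma)\le\delta+\delta^{-1}e^{-\lambda N}+\sqrt{3N\Delta/\delta}.$$

*Proof.* We have $\mu\ge\frac\delta2p_R$. By convexity of $t\mapsto1/t$,
$$M:=\int\frac{\mu_0^2}\mu\le\frac2\delta\,\mathbb E\int\frac{\mu_0^2}{\mathcal N_{Y,R}}=\frac2\delta\,\mathbb E\,e^{|Y|^2/R^2}\le\frac6\delta.$$
Hence $\operatorname{TV}(\mu_0K^N,\mu)\le\frac12\sqrt M\,e^{-\lambda N}\le\delta^{-1}e^{-\lambda N}$.

The chain rule for KL divergence and the stationarity of $\mu$ give
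$$\int\operatorname{KL}\big(K^N(x,\cdot)\,\|\,\hat K^N(x,\cdot)\big)\,\mu(dx)\le N\Delta.$$
By Cauchy–Schwarz and Pinsker's inequality,
$$\operatorname{TV}(\mu_0K^N,\mu_0\hat K^N)\le\int\operatorname{TV}\big(K^N(x,\cdot),\hat K^N(x,\cdot)\big)\,\mu_0(dx)\le\sqrt{MN\Delta/2}.$$
Finally, $\operatorname{TV}(\mu,p_\sigma)\le\delta$. ∎

Let $s^*=\nabla\log\mu$. This field is smooth and satisfies $|s^*(x)|\le(|x|+R)/\sigma^2$, so the Langevin diffusion for $\mu$ is well defined. Let $P_t$ be its semigroup and $(\bar X_t)$ its stationary version. We use two standard consequences of the spectral theorem (Bakry et al., 2014). By Theorem 1(a), $P_h$ has norm at most $e^{-h/A}$ on mean-zero functions. Also, for smooth $g$ with $g,\nabla g\in L^2(\mu)$,
$$\mathbb E\big(g(\bar X_t)-g(\bar X_0)\big)^2=2\langle g,g-P_tg\rangle\le2t\int|\nabla g|^2\mu. \tag{9}$$

Differentiating the mixture twice gives
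$$\nabla s^*(X)=\operatorname{Cov}(Z/\sigma_U\mid X)-\mathbb E[\sigma_U^{-2}\mid X]\,\mathrm{Id}.$$
Both matrices on the right are positive semidefinite, so their Frobenius inner product is nonnegative. The Frobenius norm of the first is at most its trace. Thus
$$\mathbb E\|\nabla s^*(X)\|_F^2\le\frac{\mathbb E|Z|^4+d}{\sigma^4}\le\frac{4d^2}{\sigma^4}.$$
Applying (9) to each coordinate of $s^*$ yields $\mathbb E|s^*(\bar X_t)-s^*(\bar X_0)|^2\le8td^2/\sigma^4$.

Let $\hat K$ be the kernel of (1). Given $\bar X_0=x$, the process $(\bar X_t-x-t\,s(x))/\sqrt2$ is a Brownian motion with adapted drift $(s^*(\bar X_t)-s(x))/\sqrt2$. The KL divergence of such a process from Wiener measure is at most half the expected integral of the squared drift (Lehec, 2013, Proposition 1). Passing to the endpoint at time $h$,
$$\int\operatorname{KL}\big(P_h(x,\cdot)\,\|\,\hat K(x,\cdot)\big)\,\mu(dx)\le\frac14\int_0^h\mathbb E|s^*(\bar X_t)-s(\bar X_0)|^2dt\le\frac{h\,\varepsilon^2(s)}2+\frac{2h^2d^2}{\sigma^4}.$$
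Lemma 2 with $K=P_h$ and $\lambda=h/A$ proves the bound. For the stated parameters, each of its three terms is at most $\delta$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Write $x'=x+\xi$, $K=K_{\log\mu}$ and $\alpha=\alpha_{\log\mu}(x,x')$. The measure $dx\,\nu(d\xi)$ is invariant under exchanging $x$ and $x'$. Symmetrizing (4) gives
$$\ell(f)=\iint\frac{\mu(x)+\mu(x')}2\Big[-\alpha\log\alpha_f-(1-\alpha)\log(1-\alpha_f)\Big]dx\,\nu(d\xi).$$
In particular $\ell(\log\mu)\le\log2$. With $\operatorname{kl}$ the divergence between Bernoulli laws,
$$\Delta(f)=\iint\frac{\mu(x)+\mu(x')}2\operatorname{kl}(\alpha\|\alpha_f)\,dx\,\nu(d\xi)=\iint\mu(x)\operatorname{kl}(\alpha\|\alpha_f)\,dx\,\nu(d\xi). \tag{10}$$
The second equality holds because $\operatorname{kl}(\alpha\|\alpha_f)$ is symmetric in $x,x'$.

**Proof of (6).** The kernels $K$ and $K_f$ draw the same increment and differ only in the acceptance bit. By data processing and (10),
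$$\int\operatorname{KL}\big(K(x,\cdot)\,\|\,K_f(x,\cdot)\big)\,\mu(dx)\le\Delta(f).$$
Next,
$$\mathcal E_K(g)=\frac12\iint\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\big(g(x')-g(x)\big)^2dx\,\nu(d\xi). \tag{11}$$
By Cauchy–Schwarz the integrand is at most $\mu(x)g(x)^2+\mu(x')g(x')^2$. Hence $\mathcal E_K(g)\le\|g\|^2_{L^2(\mu)}$, so $K$ is positive semidefinite. By Theorem 1(b), its norm on mean-zero functions is at most $1-\gamma\le e^{-\gamma}$. Lemma 2 gives (6).

**Proof of (7).** Put $w=f-\log\mu$ and $t=w(x')-w(x)$, the difference between the logits of $\alpha_f$ and $\alpha$. The divergence $\operatorname{kl}(\alpha\|\alpha_f)$ is a Bregman divergence of $\Phi(z)=\log(1+e^z)$, and $\Phi''(z+\tau)\ge e^{-|\tau|}\Phi''(z)$. Taylor's formula gives
$$\operatorname{kl}(\alpha\|\alpha_f)\ge\alpha(1-\alpha)\big(e^{-|t|}-1+|t|\big)\ge\tfrac13\,\alpha(1-\alpha)\min\{1,t^2\}.$$
Let $a$ be a median of $w$ under $\mu$, and let $g$ be $w-a$ clipped to $[-\frac12,\frac12]$. Then $(g(x')-g(x))^2\le\min\{1,t^2\}$. By (10), (11) and Theorem 1(b),
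$$\Delta(f)\ge\tfrac13\,\mathcal E_K(g)\ge\tfrac\gamma3\operatorname{Var}_\mu g.$$
Zero is a median of $g$, and a median is within one standard deviation of the mean. Therefore $\int g^2\mu\le2\operatorname{Var}_\mu g\le6\Delta(f)/\gamma$. Since $\min\{1,(w-a)^2\}\le4g^2$, we obtain (7). ∎

**Proof of Corollary 1.** By symmetrization, $\mathbb E\,\ell(\hat f)-\inf_{\mathcal F}\ell$ is at most twice the Rademacher complexity of the loss class. The function $\Phi$ is 1-Lipschitz, so the contraction lemma bounds this complexity by that of the functions $f(x+\xi)-f(x)$ (Shalev-Shwartz & Ben-David, 2014, §26). The latter is at most $\mathcal R_n(\mathcal F,\mu*\nu)+\mathcal R_n(\mathcal F,\mu)$. Now apply Jensen's inequality to (6). ∎

### A.4 Proof of Theorem 4

Write $\mathcal D_q^r$ for the form whose increments are uniform on the sphere of radius $r$. Every rotation-invariant law is a mixture of these. It therefore suffices to find one test function that works for all $r$. We first build a function that is sensitive to only one band of step lengths.

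**Lemma 3.** *Let $d\ge2$, $\Lambda\ge16$ and $b>0$. Let $q$ be any density, and put $m=q(b<|x|\le b\Lambda^7)$. There is a function $g:\mathbb R^d\to[0,1]$ that vanishes for $|x|>b\Lambda^7$ and satisfies*
$$\int gq\ge q(|x|\le b)-\frac1\Lambda,\qquad \mathcal D_q^r(g)\le\frac{2d}\Lambda+\frac{4m}{(d\log\Lambda)^2}\,\mathbf 1\{b/\Lambda<r<b\Lambda^5\}\quad\text{for all }r\ge0.$$

*Proof.* Let $\eta$ be uniform on the centred ball of radius $b$. Define
$$\rho(x)=\mathbb E\,q(x-\eta),\qquad\bar\rho=\min\{\rho,(b\Lambda)^{-d}\},\qquad\phi=\Big(1+\frac{\log\big((b\Lambda)^d\bar\rho\big)}{d\log\Lambda}\Big)_+.$$
Thus $\phi=1$ where $\rho\ge(b\Lambda)^{-d}$, and $\phi=0$ where $\rho\le(b\Lambda^2)^{-d}$. Let $\chi$ equal $1$ for $|x|\le b\Lambda^6$, equal $0$ for $|x|\ge2b\Lambda^6$, and be linear in $|x|$ in between. Set
$$\psi=\phi\chi,\qquad g(x)=\mathbb E\,\psi(x+\eta).$$
The support condition is clear. A ball of radius $2b$ has volume at most $(4b)^d$, so
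$$\int_{|x|\le2b}\bar\rho\le(4/\Lambda)^d\le1/\Lambda. \tag{12}$$
On this ball $\psi=1$ wherever $\rho>\bar\rho$. Hence
$$\int gq=\int\psi\rho\ge\int_{|x|\le2b}(\rho-\bar\rho)\ge q(|x|\le b)-1/\Lambda.$$

Jensen's inequality, the substitution $z=x+\eta$, and the bound
$$\mathbb E\min\{q(z-\eta),q(z+\xi-\eta)\}\le\min\{\rho(z),\rho(z+\xi)\}$$
show that $\mathcal D_q^r(g)\le\mathcal D_\rho^r(\psi)$. We estimate the latter in three ranges. Below, a prime denotes evaluation at $x+\xi$. For $r\le b\Lambda^5$ we have $|\chi'-\chi|\le1/\Lambda$.

**Short steps, $r\le b/\Lambda$.** Here we use $(\psi'-\psi)^2\le|\chi'-\chi|+|\phi'-\phi|$. The inequality $\log t\le t-1$ gives $\min\{\rho,\rho'\}\,|\phi'-\phi|\le|\rho'-\rho|$. Two balls of radius $b$ whose centres are $r$ apart contain a common ball of radius $b-r/2$. Consequently
$$\int|\rho'-\rho|\le2\Big(1-\big(1-\tfrac r{2b}\big)^d\Big)\le\frac{dr}b\le\frac d\Lambda,$$
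and $\mathcal D_\rho^r(\psi)\le(1+d)/\Lambda\le2d/\Lambda$.

**Intermediate steps, $b/\Lambda<r<b\Lambda^5$.** Now
$$(\psi'-\psi)^2\le2\Lambda^{-2}+2(\phi'-\phi)^2\,\mathbf 1\{|x|\le2b\Lambda^6\}.$$
If $\phi'\ne\phi$, then $\min\{\rho,\rho'\}=\min\{\bar\rho,\bar\rho'\}$. Since $t\log^2t\le1$ on $(0,1]$,
$$\min\{\rho,\rho'\}\,(\phi'-\phi)^2\le\frac{\bar\rho+\bar\rho'}{(d\log\Lambda)^2}.$$
If $|x|\le2b\Lambda^6$, both $x$ and $x+\xi$ lie in the ball of radius $3b\Lambda^6$. The integral of $\bar\rho$ over that ball is at most $m+1/\Lambda$, by (12) and $\rho(2b<|x|\le3b\Lambda^6)\le m$. Hence
$$\mathcal D_\rho^r(\psi)\le\frac2{\Lambda^2}+\frac{4(m+1/\Lambda)}{(d\log\Lambda)^2}\le\frac{2d}\Lambda+\frac{4m}{(d\log\Lambda)^2}.$$

**Long steps, $r\ge b\Lambda^5$.** The set $\Omega=\{\phi>0\}$ has volume at most $(b\Lambda^2)^d$, because $\rho$ integrates to one. Put $G=\sqrt\rho\,\mathbf 1_\Omega$. Then $\|G\|_2\le1$ and $\|G\|_1^2\le(b\Lambda^2)^d$.

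Let $S_r$ be the self-adjoint operator that averages over spheres of radius $r$. Using $(\psi'-\psi)^2\le\mathbf 1_\Omega+\mathbf 1_\Omega'$, symmetry, and $\min\{\rho,\rho'\}\le\sqrt{\rho\rho'}$, we get
$$\mathcal D_\rho^r(\psi)\le2\langle G,S_r\sqrt\rho\rangle\le2\|S_rG\|_2.$$

The Fourier multiplier of $S_r$ is $\mathbb E\,J_0(r|\omega|\kappa)$. Here $J_0$ is the Bessel function and $\kappa$ is the length of the projection of a uniform unit vector onto a fixed plane. The projection of $Z$ onto that plane has length distributed as $\kappa|Z|$, with independent factors. Therefore
$$\mathbb E\kappa^{-1}=\frac{\sqrt{\pi/2}}{\mathbb E|Z|^{-1}}\le\sqrt{\pi d/2}.$$
The classical bound $J_0(z)^2\le2/(\pi z)$ then shows that the squared multiplier is at most $\min\{1,\sqrt d/(r|\omega|)\}$. Splitting Plancherel's formula at $|\omega|=\Lambda^2/r$ gives
$$\|S_rG\|_2^2\le(\Lambda^2/r)^d\,\|G\|_1^2+\frac{\sqrt d}{\Lambda^2}\le\Lambda^{-d}+\frac{\sqrt d}{\Lambda^2}\le\frac{d^2}{\Lambda^2}.$$
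So $\mathcal D_\rho^r(\psi)\le2d/\Lambda$ in this range as well. ∎

We now prove the theorem. Translate and rescale so that $\sigma=1$, one mode is at the origin, and the other is at distance $2R=2e^L$. Set
$$\Lambda=(dL/\delta)^3,\qquad b_j=\Lambda^{7j},\qquad J=\Big\lfloor\frac L{7\log\Lambda}\Big\rfloor-1.$$
The hypothesis reads $L\ge28\log\Lambda$. Hence $J\ge L/(14\log\Lambda)\ge2$ and $b_{J+1}\le R$.

Markov's inequality gives $\Pr(|Z|\ge b_1)\le d/b_1^2\le\delta$. Together with $\operatorname{TV}(q,p_\sigma)\le\delta\le1/8$, this implies
$$q(|x|\le b_1)\ge\tfrac5{16},\qquad q(|x|>R)\ge\tfrac5{16},\qquad q(b_1<|x|\le R)\le2\delta. \tag{13}$$

For $1\le j\le J$, let $g_j$ and $m_j$ be given by Lemma 3 with $b=b_j$. The corresponding shells are disjoint, so $\sum_jm_j\le2\delta$. Thus the set $\mathcal J=\{j:m_j\le4\delta/J\}$ has at least $J/2$ elements. Define
$$g=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}g_j.$$
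By Lemma 3 and (13), $\int gq\ge1/4$, and $g$ vanishes on a set of mass at least $1/4$. Hence $\operatorname{Var}_qg\ge1/64$.

The bands $(b_j/\Lambda,\,b_j\Lambda^5)$ are disjoint, so any $r$ belongs to at most one of them. Since $\sqrt{\mathcal D_q^r}$ is a seminorm,
$$\sqrt{\mathcal D_q^r(g)}\le\sqrt{\frac{2d}\Lambda}+\frac2J\cdot\frac{\sqrt{16\delta/J}}{d\log\Lambda}.$$
It follows that, for every $r$,
$$\mathcal D_q^r(g)\le\frac{4\delta^3}{d^2L^3}+\frac{128\,\delta}{J^3d^2\log^2\Lambda}\le C\,\frac{\delta\log(dL/\delta)}{d^2L^3}.$$
As $\mathcal E_K(g)\le\frac12\sup_r\mathcal D_q^r(g)$, the bound on the gap follows.

For the Poincaré constant, let $g$ equal $1$ for $|x|\le b_1$, equal $0$ for $|x|\ge R$, and be linear in $|x|$ in between. Since $b_1\le R/2$, (13) gives $\operatorname{Var}_qg\ge1/64$ and $\int|\nabla g|^2q\le8\delta/R^2$. The constant is therefore at least $R^2/(512\,\delta)$. Both sides of this bound scale in the same way, so it holds for every $\sigma$. ∎
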